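# A Short Proof of the Reconstruction Theorem for Shadow Minimization Boolean Functions

Claude

*Autonomous unpublished manuscript*

**Abstract.** A monotone Boolean function is of KK-MBF type if its zeros come before its units on every layer of the cube, the vertices being read as binary numbers. Aslanyan, Katona and Sahakyan proved that such a function of $n\ge2$ variables has a unique deadlock resolving set, that this set has at most $2(n-1)$ points, and that $O(n^2)$ queries reconstruct the function without storing the cube. We derive all three statements from one observation: KK-MBF functions are exactly the functions that are monotone in two integers, the weight and the serial number of a vertex. The reconstruction becomes a greedy scan, with at most $n^2$ queries and $O(n)$ bits of working memory.

**Key words:** monotone Boolean function, KK-MBF class, resolving set, corner point, membership query.

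## 1. Introduction

Monotone Boolean functions (MBFs) describe properties of finite sets that pass to supersets, such as the inconsistency of a set of constraints. When each test of the property is expensive, one wants to recover the whole function from few of its values.

For arbitrary MBFs this problem is classical. Korobkov (1965) showed that the minimal units and the maximal zeros are exactly the vertices that have to be tested. Hansel (1966) determined the worst-case number of queries, which is exponential in the number of variables, and Gainanov (1984) measured the cost against the individual function. The problem on general posets was studied by Linial and Saks (1985). Recent work concerns restricted classes of MBFs (Gerbner *et al.*, 2026; Boros *et al.*, 2026; Aslanyan and Sahakyan, 2026; Sahakyan and Aslanyan, 2026).

The class KK-MBF comes from the extremal families of the shadow theorem of Kruskal (1963) and Katona (1968). Its recognition was treated by Aslanyan, Katona and Sahakyan (2024). Their proof is the only one known to us, although we have not seen the texts of the two 2026 papers of Aslanyan and Sahakyan just cited. It attaches a recursively defined domain to each vertex, studies these domains by induction on the dimension, and covers the cube by the maximal ones. The query bound is obtained separately, by bisecting each layer and estimating binomial coefficients. To save memory, the bisection is then replaced by a descent through sub-cubes. The authors also define a *KK-poset* by inclusion of domains, and propose transferring the methods for general MBFs to it.

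We show that this poset is given by two numerical inequalities. The domains, the cube splitting and the binomial estimates are then unnecessary, and the proof uses no outside result. It also gives slightly more: the original procedure finds candidates for corner points on each layer, while ours lists exactly the one-corner points and skips the remaining layers.

Section 2 contains the definitions and the theorem, and Section 3 contains the complete proof. Section 4, which the proof does not use, applies the same description to the sharpness of the estimates.

## 2. Preliminaries

### 2.1. KK-MBF Type Functions

We identify a vertex $\alpha=(\alpha_1,\dots,\alpha_n)$ of $B^n=\{0,1\}^n$ with the subset $\{i:\alpha_i=1\}$ of $[n]=\{1,\dots,n\}$. Its *weight* and its *serial number* are
$$|\alpha|=\sum_{i=1}^n\alpha_i,\qquad N(\alpha)=\sum_{i=1}^n\alpha_i2^{n-i}.$$
Of two distinct vertices, the one with a 1 at the first position of disagreement has the larger serial number. The vertices of weight $k$ form the $k$-th *layer*. A vertex $\alpha$ is a *unit* of a Boolean function $f$ if $f(\alpha)=1$, and a *zero* otherwise.

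We say that there is a *step* from $\alpha$ to $\beta$ if
$$\alpha\subsetneq\beta,\qquad\text{or}\qquad |\alpha|=|\beta|\ \text{ and }\ N(\alpha)<N(\beta).$$
The next two definitions are those of Aslanyan *et al.* (2024), expressed through steps.

**Definition 1.** A function $f:B^n\to\{0,1\}$ is of *KK-MBF type* if $f(\alpha)\le f(\beta)$ for every step from $\alpha$ to $\beta$. The class of these functions is denoted by $\mathcal K_n$.

**Definition 2.** A unit of $f\in\mathcal K_n$ is a *one-corner point* if no step leads to it from a unit. A zero is a *zero-corner point* if no step leads from it to a zero. These points form the sets $o(f)$ and $z(f)$, respectively.

### 2.2. The Recognition Problem

A *query* asks for the value of an unknown function $f\in\mathcal K_n$ at one vertex.

**Definition 3.** A set $G\subseteq B^n$ is *resolving* for $f\in\mathcal K_n$ if no other function of $\mathcal K_n$ agrees with $f$ on $G$. It is a *deadlock* resolving set if, in addition, none of its proper subsets is resolving.

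The following theorem collects Propositions 2–5 of Aslanyan *et al.* (2024), with explicit bounds in part (c).

**Theorem.** *Let $n\ge2$ and $f\in\mathcal K_n$.*

*(a) The set $z(f)\cup o(f)$ is resolving for $f$ and is contained in every resolving set for $f$. Thus it is the unique deadlock resolving set.*

*(b) $|z(f)\cup o(f)|\le2(n-1)$.*

*(c) The function $f$ can be reconstructed with at most $(n+1)|o(f)|+1\le n^2$ queries. Apart from its output, which is the list $o(f)$, the procedure uses $O(n)$ bits of memory.*

The assumption $n\ge2$ is necessary for (b), since $f=x_1$ has two corner points in $B^1$.

## 3. KK-MBF Recognition

### 3.1. A Two-Parameter Description of the Class

Define a partial order on $B^n$ by
$$\alpha\sqsubseteq\beta\quad\Longleftrightarrow\quad|\alpha|\le|\beta|\ \text{ and }\ N(\alpha)\le N(\beta).$$
From now on, the words *above*, *minimal*, *maximal*, *chain* and *antichain* refer to this order.

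Let $T_k\beta$ be obtained from $\beta$ by erasing all its ones after the first $k$. In particular, $T_k\beta=\beta$ when $|\beta|\le k$. This truncation is a standard device for lexicographic segments and their shadows (cf. Aramova *et al.*, 1998).

**Proposition 1.** *We have $\alpha\sqsubseteq\beta$ if and only if a sequence of steps, possibly empty, leads from $\alpha$ to $\beta$.*

*Proof.* A step lowers neither the weight nor the serial number. Conversely, let $\alpha\sqsubseteq\beta$, $k=|\alpha|$ and $\gamma=T_k\beta$. Since $|\gamma|=k$ and $\gamma\subseteq\beta$, it suffices to show that $N(\alpha)\le N(\gamma)$.

Otherwise $\alpha_i=1$ and $\gamma_i=0$ at the first position $i$ where $\alpha$ and $\gamma$ differ. Then $\gamma$ has fewer than $k$ ones in positions $1,\dots,i$, so nothing was erased there. Hence $\beta$ agrees with $\gamma$ in these positions, and $N(\alpha)>N(\beta)$, a contradiction. ∎

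Thus **$\mathcal K_n$ is the class of all Boolean functions that are monotone with respect to $\sqsubseteq$.** Moreover, $o(f)$ is the set of minimal units of $f$, because the last step on a path from one unit to another starts at a unit. Looking at the first step instead, we see that $z(f)$ is the set of maximal zeros. Since $B^n$ is finite,
$$
\begin{aligned}
f(\beta)=1&\iff\alpha\sqsubseteq\beta\ \text{ for some }\alpha\in o(f),\\
f(\beta)=0&\iff\beta\sqsubseteq\alpha\ \text{ for some }\alpha\in z(f).
\end{aligned}\tag{1}
$$

### 3.2. Resolving Sets

The argument of Korobkov (1965) for general MBFs now applies unchanged.

**Proposition 2.** *A set is resolving for $f\in\mathcal K_n$ if and only if it contains $z(f)\cup o(f)$.*

*Proof.* By (1), a $\sqsubseteq$-monotone function that agrees with $f$ on $z(f)\cup o(f)$ agrees with it everywhere. Changing the value of $f$ at a single minimal unit or maximal zero preserves $\sqsubseteq$-monotonicity, so no resolving set can omit such a point. ∎

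As in Aslanyan *et al.* (2024), the size is bounded by counting layers.

**Proposition 3.** *For $n\ge2$ and $f\in\mathcal K_n$, each of $o(f)$ and $z(f)$ has at most $n-1$ elements.*

*Proof.* Both sets are antichains. An antichain that contains $0\dots0$ or $1\dots1$ has no other element. Any other antichain lies in the layers $1,\dots,n-1$, each of which is a chain. ∎

### 3.3. The Identification Procedure

A minimal true point of an MBF is usually found by scanning the coordinates once and deleting each 1 that is not needed (Gainanov, 1984; Valiant, 1984). We use this scan, but truncate each vertex before querying it. The resulting queries have the same shape as those in the sub-cube descent of Aslanyan *et al.* (2024).

```
k := n
while k ≥ 0 and f(T_k [n]) = 1:
    σ := [n]
    for i = 1, ..., n:
        if f(T_k(σ \ {i})) = 1 then σ := σ \ {i}
    output σ
    k := |σ| − 1
```

**Proposition 4.** *For $f\in\mathcal K_n$, the procedure outputs each point of $o(f)$ once, and nothing else.*

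*Proof.* Among the subsets of $\beta$ with at most $k$ elements, $T_k\beta$ has both the largest weight and the largest serial number. That is,
$$\alpha\subseteq\beta,\quad|\alpha|\le k\quad\Longrightarrow\quad\alpha\sqsubseteq T_k\beta.\tag{2}$$
Taking $\beta=[n]$, we see that a round starts exactly when there is a unit of weight at most $k$. Let $\alpha$ be such a unit with the least serial number. We claim that the round outputs $\alpha$.

Suppose that $\sigma$ agrees with $\alpha$ before position $i$ when this position is examined. The remaining coordinates of $\sigma$ are still ones.

- If $i\notin\alpha$, then $\alpha\subseteq\sigma\setminus\{i\}$. By (2) the answer is 1, and $i$ is deleted.
- If $i\in\alpha$, then the queried vertex has weight at most $k$ and serial number at most $N(\sigma\setminus\{i\})<N(\alpha)$. By the choice of $\alpha$ the answer is 0, and $i$ is kept.

So the agreement extends to position $i$, which proves the claim.

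By its choice, $\alpha$ is a minimal unit, and every other unit $\beta$ with $|\alpha|\le|\beta|\le k$ lies above it. Hence $\alpha$ is the only one-corner point in the layers $|\alpha|,\dots,k$. The next round deals with the layers below these, so the rounds list $o(f)$ in order of decreasing weight. ∎

*Proof of the Theorem.* Propositions 2 and 3 give (a) and (b). The procedure finds $o(f)$, which determines $f$ by (1). Each round makes $n+1$ queries, and stopping takes at most one more. The total is at most
$$(n+1)|o(f)|+1\le(n+1)(n-1)+1=n^2.$$
Only $\sigma$, the current query and a few counters are stored. ∎

As an example, take the function on $B^5$ from Fig. 4 of Aslanyan *et al.* (2024), whose units are the vertices containing $11000$, $10100$, $10011$ or $01111$. The round with $k=5$ outputs $01111$. In the round with $k=3$, the scan queries $01110$, $10110$, $10011$, $10001$, $10010$, receives the answers $0,1,1,0,0$, and outputs $10011$. The round with $k=2$ outputs $10100$, and the answer $f(10000)=0$ ends the run.

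**Remark 1.** The work between the queries is also quadratic. If $d$ positions have been deleted when $i$ is examined, then $i-1-d\le|\alpha|\le k$, and the query is $(\sigma\setminus\{i\})\cap\{1,\dots,k+d+1\}$. Consecutive queries of a scan can therefore differ only in the positions $i$, $i+1$ and $k+d+2$. If the query is updated in place, the whole procedure takes $O(n^2)$ operations on bits and counters.

**Remark 2.** Complementation $\beta\mapsto\bar\beta$ reverses $\sqsubseteq$. Applied to the function $1-f(\bar\beta)$, the procedure therefore lists the complements of the points of $z(f)$.

## 4. Sharpness of the Estimates

By (1), the map $f\mapsto o(f)$ is a bijection between $\mathcal K_n$ and the antichains. An antichain is simply a list of vertices whose weights strictly increase while their serial numbers strictly decrease. This makes examples easy to build.

By the Kruskal–Katona theorem, counting $\mathcal K_n$ amounts to counting the face vectors of simplicial complexes, for which Linusson (1999) gave a recursion. A rough estimate already shows that the order $n^2$ in (c) is optimal.

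**Proposition 5.** *Let $m=\lceil n/3\rceil$. Then $|\mathcal K_n|\ge2^{m(m-1)/2}$. Hence every deterministic reconstruction algorithm for $\mathcal K_n$ needs at least $n(n-3)/18$ queries in the worst case.*

*Proof.* For each $k=1,\dots,m$, choose a vertex of weight $k$ whose first 1 is at position $k$. The chosen vertices form an antichain. Since $n-k\ge2(k-1)$, the $k$-th vertex can be chosen in $\binom{n-k}{k-1}\ge2^{k-1}$ ways, and multiplying gives the first claim. The second follows because $q$ queries distinguish at most $2^q$ functions. ∎

Aslanyan *et al.* (2024) constructed functions with $n$ corner points and asked whether $2(n-1)$ can be attained. For $n\ge5$ it cannot, but it is correct up to an additive constant.

**Proposition 6.** *For $n\ge5$,*
$$2n-8\le\max_{f\in\mathcal K_n}|z(f)\cup o(f)|\le2n-4.$$

*Proof.* An antichain of size $n-1$ would meet each of the layers $1,\dots,n-1$. Its serial numbers would strictly decrease from at most $2^{n-1}$ on layer $1$ to at least $2^{n-1}-1$ on layer $n-1$. This leaves room for only two vertices, whereas $n-1\ge4$. So $o(f)$ and $z(f)$ have at most $n-2$ elements each.

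For the lower bound, write vertices as words and put
$$A_2=\varnothing,\qquad A_3=\{100\},\qquad A_{r+2}=\{1\,0^{r+1}\}\cup\{01\alpha:\alpha\in A_r\}\cup\{00\,1^{r}\}.$$
By induction, $A_r$ is an antichain in $B^r$ with one vertex on each of the layers $1,\dots,r-2$. Let $f\in\mathcal K_n$ be the function with $o(f)=\{\alpha10:\alpha\in A_{n-2}\}$.

For $\alpha\in A_{n-2}$, the vertices $\alpha01$ and $\alpha10$ have equal weights and consecutive serial numbers. The vertex $\alpha01$ is a zero, as it lies strictly below a minimal unit. Every vertex $\beta$ strictly above it satisfies $\alpha10\sqsubseteq\beta$ and is a unit. Thus $\alpha01\in z(f)$, and $f$ has at least $2|A_{n-2}|=2n-8$ corner points. ∎

## 5. Concluding Remarks

If each vertex $\alpha$ is placed at the point $(|\alpha|,N(\alpha))$ of the plane, a staircase separates the units of a KK-MBF function from its zeros. Both the resolving set and the reconstruction procedure follow from this description. The worst-case deterministic query complexity of the class is $\Theta(n^2)$, and its largest deadlock resolving set has $2n-O(1)$ points. We have not determined the exact constants in these two estimates.
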